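# The Price of Optimal Learning in Fully Actuated Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes-optimal reinforcement learner pays the least possible price for not knowing its environment. This paper determines how that price grows for a class of nonlinear systems in continuous time and space. The systems are episodic and fully actuated, with quadratic control cost and exactly observed state. The drift is an unknown smooth Gaussian process. The loss is an unknown Gaussian process over space-time, of Matérn smoothness $\nu$, seen through noisy samples. The optimal Bayesian regret over $N$ episodes is $N^{\alpha+o(1)}$, where $\alpha=\max\{\tfrac12,\tfrac{3+2\nu}{3+6\nu}\}$. The exponent does not depend on the state dimension, and it equals $1/2$ exactly when $\nu\ge3/2$. The result is statistical: lower-order factors depend on the dimension, and the learner is not claimed to be computationally efficient.

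## 1 Introduction – What Optimal Learning Costs

Exploration and exploitation can be balanced optimally by treating the learner's belief as part of the state [2, 3]. Hennig [1] worked out this idea for control-affine systems with Gaussian process beliefs over loss and dynamics, and obtained an approximate description by an infinite-dimensional differential equation. That description leaves a basic question open: how well does the optimal learner actually do?

The usual regret bounds for Gaussian process models rest on the maximal information gain [4, 5]. Such bounds exist for reinforcement learning in discrete time [6, 7] and in continuous time [8]. For a Matérn-$\nu$ kernel on a $d$-dimensional domain they give, at best, the exponent $(\nu+d)/(2\nu+d)$, which tends to one as $d$ grows. In the worst case over a smoothness class, dependence on dimension is unavoidable [9, 10].

For functions drawn from the prior, better rates are known for bandits. Scarlett [11] obtained nearly matching square-root bounds in one dimension for $\nu>2$. Iwazaki [12] obtained a high-probability square-root bound, up to logarithms, when $2\nu+d\le\nu^2$. Both use the shape of the function near a single optimal point. A controller has to find an entire optimal *trajectory*.

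This paper finds the regret exponent for an episodic, fully actuated version of the model in [1], for every smoothness and every dimension. It is $2/3$ for the exponential kernel, and $1/2$ for the Matérn-$3/2$ and Matérn-$5/2$ kernels. On a five-dimensional space-time, the information-gain formula would give $11/12$, $13/16$ and $3/4$.

The exponent has a simple explanation. A detour of width $h$ and duration $\tau$ costs $h^2/\tau$ in control. Features of the loss at scale $h$ change its value by about $h^{\nu+1/2}\tau^{1/2}$. If $\nu<3/2$, the two balance at $\tau=h^{1-2\nu/3}$, so a trajectory contains more and more separate decisions as the resolution improves. If $\nu\ge3/2$, it does not. This is Flory's scaling argument, made rigorous for a related model by Dembin, Elboim and Peled [13].

The main work is to show that each decision has only a few serious candidates, whatever the dimension (Sections 3 and 4). This uses a variant of the isolation lemma [15], and an adaptation of the "attractive geodesics" argument of [14] from first-passage percolation. Section 5 turns the count into a learner, in the spirit of the zooming algorithm [16]. Section 6 proves the lower bounds. As is customary in control, costs are minimized.

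## 2 A Class of Episodic Learning Problems

Each of $N$ episodes lasts one unit of time and starts at $x(0)=0\in\mathbb R^D$. The dynamics and the cost are
$$\dot x=f(x,t)+u,\qquad \int_0^1\Big[q(x(t),t)+\tfrac12|u(t)|^2\Big]dt .$$
The functions $f$ and $q$ are drawn once, independently of each other. Both are centred stationary Gaussian processes on $\mathbb R^{D+1}$.

- The drift $f$ has an infinitely differentiable covariance. Examples are the square exponential and $f=0$.
- The loss $q$ has a spectral density $S$ which, for some $\nu>0$, satisfies
$$c\le S(\omega)\,(1+|\omega|)^{2\nu+D+1}\le C. \tag{1}$$
This includes every Matérn-$\nu$ kernel on space-time, with arbitrary length scales.

At the times of a Poisson process of rate $\lambda>0$, the learner receives $q(x(t),t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. It has no other access to $q$.

The learner observes its state continuously. The drift at its current position is the left derivative of $x(t)-\int_0^tu$, and we allow the control to depend on it. The learner can therefore follow any chosen path, although it does not know the cost in advance. It knows the priors and $N$, and may adapt within and between episodes.

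A path $y$ is an $H^1$ function from an interval to $\mathbb R^D$. Its cost on an interval $I$ is
$$A_I(y)=\int_I\Big[\tfrac12|\dot y-f(y,t)|^2+q(y,t)\Big]dt .$$
Write $A=A_{[0,1]}$. Let $x^*$ minimize $A$ among paths starting at $0$, and put $\operatorname{reg}(y)=A(y)-A(x^*)$. If $y_n$ is the path of episode $n$, the price of optimal learning is
$$\mathcal R_N=\inf_{\text{learners}}\ \mathbb E\sum_{n=1}^N\operatorname{reg}(y_n).$$

**Theorem.** *In this model, let*
$$\alpha=\max\Big\{\frac12,\ \frac{3+2\nu}{3+6\nu}\Big\}.$$
*There is a constant $C$, depending on the model, such that the following hold for all large $N$.*

1. *For every $\nu>0$, $\ \mathcal R_N\ge N^{\alpha}(\log N)^{-C}$.*
2. *If $\nu\ge3/2$, then $\mathcal R_N\le N^{1/2}(\log N)^{C}$.*
3. *If $\nu<3/2$, then $\mathcal R_N\le N^{\alpha+\eta}$ for every $\eta>0$ and $N\ge N_0(\eta)$.*

### Digression: The Scope of the Assumptions

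A known, constant, invertible gain on $u$ and any positive definite quadratic control cost are covered too. A linear change of coordinates removes them and preserves (1). The theorem does not cover underactuated systems, noisy state measurements, or the single discounted run considered in [1]. Condition (1) also requires the loss to vary with the time within an episode.

## 3 Local Structure of the Control Problem

### 3.1 Scales and Conventions

Put $L=\log N$. An event is *overwhelming* if its complement has probability smaller than every power of $1/N$. Constants $c,C$ depend only on the model. We use three further symbols.

- $P$ is a power of $L$, possibly different at each occurrence. It may depend on the model and on $\eta$.
- $\delta$ is a power of two of order $L^{-C_*}$. No $P$ depends on $\delta$. We choose $C_*$ last, so that $P\sqrt\delta\to0$ for each of the finitely many $P$ that occur.
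- $\Lambda$ is a power of $L$ that may also depend on $C_*$.

Let $\beta=\max\{0,1-2\nu/3\}$. For each *level* $j\ge0$ define
$$h_j=2^{-j},\qquad \tau_j=\delta^3\,2^{-\lceil\beta j\rceil},\qquad \varepsilon_j=h_j^2/\tau_j,\qquad \Delta_j=\varepsilon_j/\tau_j .$$
These are a width, a duration, a cost and a cost rate. All four are non-increasing in $j$. The *blocks* of level $j$ are the dyadic subintervals of $[0,1]$ of length $\tau_j$. Only blocks with $h_j\ge N^{-3}$ are used. The definitions give
$$h_j^{\nu+1/2}\tau^{1/2}\le\delta^4h_j^2/\tau\quad(\tau\le\tau_j),\qquad\qquad \varepsilon_j\le\Lambda h_j^{\nu+1/2}\tau_j^{1/2}\quad(\nu<3/2). \tag{2}$$
The learner's final level $j_*$ is chosen with $h_{j_*}\asymp N^{-1/(4-3\beta)}$.

On an interval $I$ we use the norm
$$\|\psi\|_I=\max\Big\{\sup_I|\psi|,\ \big(|I|\textstyle\int_I|\dot\psi|^2\big)^{1/2}\Big\}.$$
The *excess* $e_I(y)$ is $A_I(y)$ minus the least cost of a path with the same endpoints on $I$. Splicing in better pieces shows that, for non-overlapping intervals $I_k\subset W$,
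$$\sum_ke_{I_k}(y)\le e_W(y)\le\operatorname{reg}(y). \tag{3}$$
A path is *tame* if $\sup|y|+\int|\dot y|^2\le P$. Its *chord speed* on $[s,t]$ is $|y(t)-y(s)|/(t-s)$.

**Layers.** Fix a smooth probability density $\varphi$ supported in the unit ball of $\mathbb R^{D+1}$. With independent white noises $\xi_i$, define
$$b_i=c_0\,h_i^{\nu-(D+1)/2}\,\varphi(\cdot/h_i)*\xi_i,\qquad i\ge0 .$$
For small $c_0$, the spectral densities of the $b_i$ sum to at most $S/2$. Split the remaining density into the unit ball and the annuli $2^{i-1}<|\omega|\le2^i$. This represents $q$ as a sum of independent smooth fields,
$$q=\sum_{i\ge0}(a_i+b_i).$$
We call $a_i$ and $b_i$ the *layers of level $i$*. Let $Q_k$ be the sum of the layers of level less than $k$, and let $A^k$ be the cost with $Q_k$ in place of $q$.

The fields $b_i$ can be changed locally. Adding the indicator of a set $T$ to $\xi_i$ raises $b_i(s)$ by an amount between $0$ and
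$$c_0h_i^{\nu+(D+1)/2}. \tag{4}$$
The full amount is attained if the $h_i$-ball about $s$ lies in $T$. The change is zero if that ball misses $T$.

**A priori bounds.** Standard Gaussian tail estimates make the following overwhelming.

- The fields $q$, $Q_k$, $f$, and any fixed number of derivatives of $f$, are bounded by $\log(N+|x|)$ for $t\in[0,1]$.
- Any fixed Hölder norm of order below $\nu$, of $q$ and of the $Q_k$, is at most $P$ on $|x|\le N$.

On this event $\int|\dot x^*|^2\le CL^2$, and paths of regret at most $1$ are tame. So are minimizers of $A$ or $A^k$ between the endpoints of a tame path.

**Rounding.** A *lattice path* is polygonal on a dyadic time grid of mesh $N^{-C}$, with vertices in a still finer spatial lattice of polynomial mesh, inside $|x|\le N$. For large $C$, interpolating and rounding a tame path raises its cost by at most $N^{-20}$. The same holds for moving its endpoints to the lattice by adding an affine function.

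These errors are far below every $\varepsilon_j$ in use, and we suppress them. In particular, a union bound over endpoints has polynomially many terms.

### 3.2 Near Good Paths, the Loss Is Almost Affine

Integration along a path averages out much of a rough field. We write $\int_Jw(z)$ for $\int_Jw(z(t),t)\,dt$. The letter $J$ always denotes an interval.

**Lemma 1.** *Let $w$ be a layer of level $i$. Let $\gamma$ be a path, independent of $w$, on an interval $I$ of length $\tau$. Let $r\ge h_i$ and $m\in\{0,2\}$. With probability at least $1-e^{-(L+i)^2}$,*
$$\sup_{\|\psi\|_I\le r,\ J\subset I}\Big|\int_J\nabla^mw(\gamma+\psi)\Big|\le C(L+i)\,h_i^{\nu-m}(r\tau)^{1/2}.$$

*Proof.* Write $h=h_i$. A derivative of $w$ of order $k\le3$ has spectral density at most $Ch^{2\nu-2k+D+1}(1+h^2|\omega|^2)^{-D-2}$. The covariance belonging to this majorant is at most $Ch^{2\nu-2k}e^{-|t-t'|/2h}$. So, for every path $z$ and weight $\pi$,
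$$\operatorname{Var}\int\pi(t)\,\partial^kw(z(t),t)\,dt\le Ch^{2\nu-2k+1}\int\pi^2 . \tag{5}$$

Measure the process in the lemma in units of $h^{\nu-m}(h\tau)^{1/2}$. By (5) its variance is bounded. Its increments have standard deviation at most
$$C\sup|\psi-\psi'|/h+C(|J\triangle J'|/\tau)^{1/2}.$$
The ball $\|\psi\|_I\le r$ has metric entropy at most $Cr/s$ at sup-norm resolution $s$ [19]. Dudley's bound therefore gives an expected supremum of at most $C(r/h)^{1/2}$. Gaussian concentration finishes the proof. ∎

The next lemma applies to paths that depend on the field. Write
$$A_I(y)=\tfrac12\int_I|\dot y|^2+U_I(y),\qquad U_I(y)=\int_Iq(y)+F_I(y),\qquad F_I(y)=\int_I\big(\tfrac12|f|^2-f\cdot\dot y\big).$$
At paths whose length and supremum are at most $P$, direct differentiation gives $|F_I''[\psi,\psi]|\le P\|\psi\|_I^2$.

**Lemma 2.** *The following holds overwhelmingly, for all blocks $I$ of all levels $j$.*

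*(a) Let $y$ be tame, let $r\le100$, and put $E=C\delta^2\big(\varepsilon_j+e_I(y)+r^2/\tau_j\big)$. There is a function $p(t)$ such that, for all $\|\psi\|_I\le r$, $J\subset I$ and $k\ge j$,*
$$\Big|\int_J\big[q(y+\psi)-q(y)-p\cdot\psi\big]\Big|\le E,\qquad\Big|\int_Jb_k(y+\psi)\Big|\le E .$$
*On the same ball, $U_I$ is within $E$ of an affine functional.*

*(b) Let $\gamma$ be a tame minimizer of $A_I^j$ for its endpoints. Then $e_I(\gamma)\le\delta\varepsilon_j$. If $\psi$ vanishes at the ends of $I$ and $\|\psi\|_I\le h_j$, then*
$$A^j_I(\gamma+\psi)\le A^j_I(\gamma)+\|\psi\|_I^2/\tau_j .$$

*Proof.* Put $\tau=\tau_j$ and fix the endpoints. For $k\le j$, choose a minimizer $\gamma_k$ of $A^k_I$ as a measurable function of $(f,Q_k)$. It is independent of all layers of level at least $k$. Let $B_k$ be the ball of radius $200h_k$ about $\gamma_k$.

By Lemma 1, (2) and a union bound, the following hold for all $z\in B_k$ and $J\subset I$:
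$$\sum_{w\text{ of level}\ \ge k}\Big|\int_Jw(z)\Big|\le P\delta^4\frac{h_k^2}{\tau},\qquad\sum_{w\text{ of level }k}\Big|\int_J\nabla^2w(z)\Big|\le\frac{P\delta^4}{\tau}. \tag{6}$$
The matrix $\psi\psi^\top$ has total variation at most $2\|\psi\|_I^2$. Integrate by parts and sum over the $O(L)$ levels below $k$. On $B_0\cap\dots\cap B_k$ this gives
$$\Big|\int_J\psi^\top\nabla^2Q_k(z)\,\psi\Big|+\big|F_I''(z)[\psi,\psi]\big|\le P\delta^3\,\|\psi\|_I^2/\tau . \tag{7}$$

*Claim.* Let $z$ be tame with the given endpoints. Suppose its excess $e$, with respect to $A$ or to some $A^m$ with $m\ge k$, is at most $h_k^2/(100\tau)$. Then $\|z-\gamma_k\|_I\le h_k/4$.

We use induction on $k$. Both $z$ and $\gamma_k$ lie within $h_i/4$ of $\gamma_i$ for every $i<k$. In particular $\|z-\gamma_k\|_I\le h_k$. For $k=0$ this last bound follows from tameness, since $\tau\le\delta^3$. So the segment from $\gamma_k$ to $z$ lies in $B_0\cap\dots\cap B_k$.

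The first variation of $A^k_I$ vanishes at $\gamma_k$. Hence (7), followed by (6), gives
$$\frac{\|z-\gamma_k\|_I^2}{4\tau}\le A^k_I(z)-A^k_I(\gamma_k)\le e+P\delta^4\frac{h_k^2}{\tau}.$$
This proves the claim.

For (a), take the largest $k\le j$ with $e_I(y)\le h_k^2/(100\tau)$ and $r\le100h_k$. The value $k=0$ qualifies because $e_I(y)\le P$. Maximality gives $h_k^2/\tau\le C(\varepsilon_j+e_I(y)+r^2/\tau)$. By the claim, the ball of radius $r$ about $y$ lies in $B_0\cap\dots\cap B_k$. Take $p=\nabla Q_k(y)$ and apply (6) and (7).

For (b), the claim places both $\gamma$ and the true minimizer in $B_j$, so (6) bounds $e_I(\gamma)$. The last assertion follows from (7), because the first variation vanishes at $\gamma$. ∎

**Lemma 3.** *Overwhelmingly, the following hold for all tame $y,z$ and all level-$j$ blocks $I$.*

*(a) If $\|\psi\|_I\le10h_j$, then*
$$A_I(y+\psi)+A_I(y-\psi)-2A_I(y)\le C\big(\varepsilon_j+e_I(y)\big).$$

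*(b) Let $\ell$ be the affine function that equals $z-y$ at the ends of $I$. Then*
$$\|z-y-\ell\|_I\le3\big(\tau_je_I(y)+\tau_je_I(z)\big)^{1/2}+C\delta\,(h_j+\|\ell\|_I).$$

*(c) Suppose $y$ has chord speed at most $P$ on an interval $W$, and $e_W(y)\le s$, where $N^{-10}\le s\le|W|$. Then, on $W$,*
$$|y(t)-y(t')|\le P\,(|t-t'|+s).$$
*The same holds for the excess with respect to any $A^k$.*

*Proof.* Part (a) follows from Lemma 2(a).

For (b), put $\psi=z-y-\ell$. Tameness gives $\|\psi\|_I\le\delta$, so we may assume $\|\ell\|_I\le1$. Replace the pair $(y,z)$ by $(y+\psi/2,\ z-\psi/2)$. This keeps all endpoints, so the total cost falls by at most $e_I(y)+e_I(z)$.

The kinetic part falls by exactly $\|\psi\|_I^2/(4\tau_j)$. The sum of the two values of $U_I$ changes by at most $4E$, by Lemma 2(a) with $r=\|\ell\|_I+\|\psi\|_I$. Solving the resulting inequality for $\|\psi\|_I$ gives (b).

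For (c), let $J\subset W$ have length at least $s$, and let $\psi$ be $y$ minus its chord on $J$. Comparing $y$ with that chord gives
$$\tfrac12\int_J|\dot\psi|^2\le s+P|J|+P\int_J|\dot\psi| ,$$
so $\int_J|\dot\psi|^2\le P|J|$. Chord velocities on nested intervals with length ratio at most two therefore differ by at most $P$. Every such $J$ is reached from $W$ in $O(L)$ steps, so $\int_J|\dot y|\le P|J|$. ∎

## 4 Counting Near-Optimal Trajectories

Let $\Gamma$ be a suitable $\Lambda$ if $\nu\ge3/2$, and let $\Gamma=N^\eta$ otherwise. The *endpoint pair* of $y$ on $[s,t]$ is $(y(s),y(t))\in\mathbb R^{2D}$. The following proposition is the central structural result.

**Proposition 4.** *For every block $I$ of every level $j\le j_*$ there is a random finite set $\mathcal C_{j,I}\subset\mathbb R^{2D}$, with $\mathbb E|\mathcal C_{j,I}|\le\Gamma$, such that the following is overwhelming. For every tame lattice path $y$ from $0$, there are at most $\operatorname{reg}(y)/\varepsilon_j$ level-$j$ blocks $I$ on which the endpoint pair of $y$ is farther than $h_j/20$ from $\mathcal C_{j,I}$.*

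So each block has a short list of candidates, and a path pays at least $\varepsilon_j$ for each block on which it leaves the list.

### 4.1 Smooth Losses

Let $\nu\ge3/2$, so that all blocks have length $\delta^3$.

**Lemma 5.** *Let $1/N\le\varepsilon\le1$, let $I$ be a block, and let $\mathcal Y$ be the set of tame paths of regret at most $\varepsilon$. In the sup norm on $I$, the expected number of balls of radius $C\sqrt\varepsilon$ needed to cover $\mathcal Y$ is at most $\Lambda$. The expected diameter of $\mathcal Y$ is at most $\Lambda\sqrt\varepsilon$.*

*Proof.* Take smooth probability densities $\varphi_1,\varphi_2$, rescaled from a fixed one, on the first and last thirds of $I$. Put $\mu(y)=(\int\varphi_1y,\int\varphi_2y)\in\mathbb R^{2D}$. Affine functions satisfy $\|\ell\|_I\le C|\mu(\ell)|$. So Lemma 3(b), at a level with $h_j\le\sqrt\varepsilon$, gives
$$\|y-z\|_I\le C|\mu(y)-\mu(z)|+C\sqrt\varepsilon\qquad(y,z\in\mathcal Y).$$
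It therefore suffices to treat $\mu(\mathcal Y)$.

By (1), the reproducing kernel Hilbert space of $q$ is the Sobolev space $H^{\nu+(D+1)/2}$. The functions $x_k\varphi_l(t)$, smoothly cut off beyond the range of tame paths, have norm at most $\Lambda$ there. We may therefore split off an independent Gaussian component along them. On tame paths this gives
$$A(y)=A'(y)+\theta\cdot\mu(y),\qquad\theta\sim\mathcal N(0,\Lambda^{-2}\mathrm{Id}),$$
with $\theta$ independent of $A'$ and $|\theta|\le1$ overwhelmingly. Condition on $A'$.

Suppose $\mu$ and $\mu'$ belong to paths that are $\varepsilon$-optimal for $\theta$ and $\theta'$. Adding the two optimality inequalities gives $(\theta-\theta')\cdot(\mu-\mu')\le2\varepsilon$. As in Minty's parametrization of monotone maps [18], it follows that
$$|\theta-\theta'|^2+|\mu-\mu'|^2\le|(\theta-\mu)-(\theta'-\mu')|^2+4\varepsilon .$$

Partition the range of $\theta-\mu$, for $|\theta|\le1$, into $P\varepsilon^{-D}$ pieces of diameter $\sqrt\varepsilon$. This partitions the pairs $(\theta,\mu)$ into sets of diameter at most $3\sqrt\varepsilon$. Each set is relevant only for values of $\theta$ in a set of volume $C\varepsilon^D$. The density of $\theta$ is at most $\Lambda$, so the covering bound follows.

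For the diameter, let $V(\theta)$ be the optimal cost over tame paths, and put $s=\sqrt\varepsilon$. The range of the $k$th coordinate of $\mu$ over $\varepsilon$-optimal paths is at most
$$\big[2V(\theta)-V(\theta+s\mathbf e_k)-V(\theta-s\mathbf e_k)+2\varepsilon\big]/s .$$
The function $V$ is $P$-Lipschitz, so its Gaussian average has second derivatives at most $\Lambda$. The displayed expression therefore has expectation at most $\Lambda s$. ∎

*Proof of Proposition 4 for $\nu\ge3/2$.* There are $\delta^{-3}$ blocks, so only paths with regret below $\varepsilon=\delta^{-3}\varepsilon_j=\delta^{-6}h_j^2$ matter. If $\varepsilon\le1$, apply Lemma 5 and refine the cover of endpoint pairs to radius $h_j/20$. This costs a factor $\Lambda$. If $\varepsilon>1$, then $\Lambda$ such balls cover all tame endpoint pairs. ∎

### 4.2 Rough Losses

Now let $\nu<3/2$. There are polynomially many blocks, and a path may spread its regret over all of them. The count must therefore be localized.

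Let $R=2^d$ be of the order of a small fixed power of $N$. Since $0<\beta<1$, there is $j_0=Cd$ such that
$$\varepsilon_j/h_j=h_j/\tau_j\le R^{-3}\qquad(j\ge j_0). \tag{8}$$
The next two lemmas concern levels $j\ge j_0$. The first says that near-ties are few when the endpoints are given.

**Lemma 6 (isolation).** *Fix an interval $W$ with prescribed endpoint values, of which the right one may be left free. Let $I\subset W$ be a level-$j$ block. Overwhelmingly, there are $K\le P$ balls of radius $h_j$ in $\|\cdot\|_I$ that cover all tame paths which are within $\varepsilon_j/R$ of optimal on $W$ and have chord speed at most $P$ on $I$.*

*Proof.* Write $h=h_j$ and $\tau=\tau_j$. Let $\mathsf c$ range over endpoint pairs on $I$ in a grid whose mesh is a small multiple of $h$, with position and chord speed at most $P$. Let $\gamma^{\mathsf c}$ be the corresponding minimizer of $A^j_I$. The *class* $\mathsf c$ consists of the admissible paths on $W$ with $\|y-\gamma^{\mathsf c}\|_I\le h$.

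By Lemmas 2(b) and 3(b), every path in the statement lies in a class. Let $V_{\mathsf c}$ be the infimum of the cost over class $\mathsf c$, and let $V=\min_{\mathsf c}V_{\mathsf c}$. Put $\Theta=8\varepsilon_j/R$. It suffices to bound the number $M$ of *tied* classes, those with $V_{\mathsf c}\le V+\Theta/8$.

*Lowering one class.* By Lemma 3(c) and (8), $\gamma^{\mathsf c}$ moves by at most $Ph$ in time $h$. Let $T_{\mathsf c}$ be the tube of radius $Ph$ about $\gamma^{\mathsf c}$, over $I$ shortened by $h$ at each end. Let $u_{\mathsf c}$ be the multiple of its indicator for which the full change in (4) is $\Theta/\tau$.

Subtracting $u_{\mathsf c}$ from $\xi_j$ raises no cost, and lowers every cost in class $\mathsf c$ by at least $\Theta/2$. By (2),
$$\|u_{\mathsf c}\|_{L^2}\le P\Theta\big/\big(h^{\nu+1/2}\tau^{1/2}\big)\le\Lambda/R .$$

*Few other classes are affected.* Let $n=\lceil L\rceil$. Call two classes *neighbours* if their paths $\gamma^{\mathsf c}$ are within $Ph$ of each other on a fraction at least $1/(8n)$ of $I$. Choose this $P$ so large that subtracting $u_{\mathsf c}$ lowers the costs in a non-neighbouring class by at most $\Theta/(8n)$.

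By Lemma 3(b), the difference of two such paths is within $h+C\delta\|\ell\|_I$ of an affine function $\ell$. An affine function has size at most $x$ on a fraction at most $Cx/\|\ell\|_I$ of $I$. Neighbours therefore satisfy
$$\frac1{8n}\le\frac{Ph}{\|\ell\|_I}+C\delta ,$$
and so $\|\ell\|_I\le Ph$. Each class thus has at most $d_0\le P$ neighbours, itself included.

These geometric facts are properties of the $\gamma^{\mathsf c}$, which do not depend on $\xi_j$. Condition on everything except $\xi_j$, and assume that they hold.

*Recovering tied classes.* For any value of the noise, form a list as follows. Pick the unlisted class with least $V_{\mathsf c}$, and list all classes within two neighbour steps of it. Do this $n$ times, or until no class remains. The list has at most $nd_0^2$ members.

Suppose $\mathsf c_1,\dots,\mathsf c_n$ are tied under $\xi_j$, and put $u=\sum_iu_{\mathsf c_i}$. Under $\xi_j-u$, each $\mathsf c_i$ has value at most $V-3\Theta/8$. A class neighbouring none of them has value at least $V-\Theta/8$.

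We claim that the list for $\xi_j-u$ contains every $\mathsf c_i$. If $\mathsf c_i$ were missing, each of the $n$ picks would neighbour some $\mathsf c_l$ with $l\ne i$. No two picks share a neighbour, so this is impossible.

*Moments.* Since $\|u\|_{L^2}\le R^{-1/2}$, the Cameron–Martin formula gives
$$\mathbb P(\xi_j-u\in\mathcal E)\le2\,\mathbb P(\xi_j\in\mathcal E)+e^{-cR}$$
for every event $\mathcal E$. Apply this to the event that the list contains $\mathsf c_1,\dots,\mathsf c_n$, and sum over the $N^{Cn}$ tuples. We obtain $\mathbb EM^n\le2(nd_0^2)^n+1$. Hence $\mathbb P(M>Lnd_0^2)\le3L^{-n}$. ∎

The second lemma says that a good path which often runs alongside an optimal one must almost touch it. Its strategy, which combines a correlation inequality with fluctuations of the environment next to the optimal path, is adapted from [14]. We use Pitt's theorem [17]: *increasing events of a Gaussian family with nonnegative covariances are nonnegatively correlated.*

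From here until the end of the section, put
$$\rho=R^3,\qquad g=\rho^{3D},\qquad m=\rho^{2D+6},\qquad n=gm .$$

**Lemma 7 (meeting).** *Let $W$ consist of $n$ consecutive level-$j$ blocks, and let $\kappa\ge1/P$. Let $\gamma$ be the cheapest lattice path on $W$ between given endpoints of size and chord speed at most $P$. The following is overwhelming.*

*Suppose $y$ is tame, $e_W(y)\le\varepsilon_j$, and $\|y-\gamma\|_I\le2h_j$ on at least $\kappa n$ of the blocks. Then $|y(t)-\gamma(t)|\le h_j/R^2$ at some time $t$ at distance at least $\tau_j/2$ from the ends of $W$.*

*Proof.* Put $\tau=\tau_j$ and $h=h_j/\rho$. Write $b$ and $\xi$ for $b_{j+3d}$ and $\xi_{j+3d}$. Condition on all other fields, and let $A'$ be the cost without $b$. Ties in the choice of $\gamma$ are broken by a fixed order. By Lemma 3(c) and (8), $\gamma$ overwhelmingly moves by at most $Ph$ in time $2h$. Define
$$\sigma_0=h^{\nu+1/2}(m\tau)^{1/2},\qquad\Theta=\sigma_0\rho^{-D}.$$
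By (2) and $\nu<3/2$, we have $\Theta\ge\rho\,\varepsilon_j/\Lambda\ge R\varepsilon_j$.

*Step 1: a counterexample gives many cheap detours.* Let $y$ be a counterexample. Call a block *close* if $\|y-\gamma\|_I\le2h_j$. Divide $W$ into $g$ groups of $m$ blocks. At least $\kappa g/2$ groups are *rich*, meaning that they contain at least $\kappa m/2$ close blocks.

By averaging, there is a position within the group at which at least $\kappa^2g/4$ rich groups have a close block. Keep every second one of these blocks, and let $t_0<\dots<t_M$ be their midpoints. Then $M\ge\kappa^2g/10$, and every *stretch* $S=[t_{i-1},t_i]$ contains a whole rich group.

A *schedule* is any such sequence of midpoints, taken at one position in distinct groups, with $M\ge\kappa^2g/10$. There are at most $m\binom g{M+1}\le m\Lambda^M$ schedules with $M$ stretches.

Let $S^\circ$ be $S$ without its two terminal half-blocks. Let $\mathcal Z_S$ be the set of paths $z$ that agree with $\gamma$ outside $S$ and satisfy:

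- $\|z-\gamma\|_I\le10h_j$ on the two blocks containing the ends of $S$;
- $|z-\gamma|>Rh$ throughout $S^\circ$;
- $|z-\gamma|\le2h_j$ during a time at least $\kappa m\tau/2$ within $S^\circ$.

Define
$$X_S=\inf_{z\in\mathcal Z_S}\Big[A'_S(z)+\int_{S^\circ}b(z)\Big]-A_S(\gamma).$$

Let $\chi$ equal $1$ on $S^\circ$ and $0$ outside $S$, and let it be linear in between. Put
$$z=\gamma+\chi(y-\gamma),\qquad z'=y-\chi(y-\gamma).$$
Then $z\in\mathcal Z_S$. On $S^\circ$ the two paths have simply been exchanged, and on the half-blocks Lemma 2(a) applies at $\gamma$. So
$$A_S(z)+A_S(z')\le A_S(\gamma)+A_S(y)+C\varepsilon_j .$$
Also $A_S(z')\ge A_S(y)-\varepsilon_j$. By Lemma 2(a), dropping $b$ on the half-blocks changes the cost of $z$ by at most $\varepsilon_j$. Hence $X_S\le C\varepsilon_j$.

It therefore suffices to rule out the event $\mathcal E$ that some schedule has $X_S<\Theta/10$ on all its stretches.

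*Step 2: resampling.* Fix a possible value $\gamma_0$ of $\gamma$ that obeys the speed bound. Condition on $\xi$ within distance $h$ of its graph. This determines every $A_S(\gamma_0)$. By the second condition on $\mathcal Z_S$, the infimum in $X_S$ involves only the remaining noise.

Because $\varphi\ge0$, the contributions of the remaining noise to the costs of paths have nonnegative covariances. The event $\{\gamma=\gamma_0\}$ is increasing in these contributions. The event $\mathcal E$, defined relative to $\gamma_0$, is decreasing. The infima may be taken over countable dense sets, so Pitt's theorem applies.

Summing over $\gamma_0$ bounds the probability of $\mathcal E$ by that of an event $\tilde{\mathcal E}$, up to a negligible term. The event $\tilde{\mathcal E}$ is defined like $\mathcal E$, from variables $\tilde X_S$ whose infimum uses an independent copy $\tilde\xi$. The path $\gamma$ and its costs still use $\xi$.

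*Step 3: fresh detours rarely tie.* Condition on $\xi$. The variables $\tilde X_S$ of one schedule are independent, since they use disjoint time slabs of $\tilde\xi$. At least three quarters of the stretches are *short*, meaning $|S|\le40m\tau/\kappa^2$.

For a short stretch, let $T$ be the tube of radius $3h_j$ about $\gamma$ over $S$. Shift $\tilde\xi$ along the unit vector $\mathbf 1_T/|T|^{1/2}$. By (4) and the third condition on $\mathcal Z_S$, this increases $\tilde X_S$ at a rate of at least
$$c\,h^{\nu+(D+1)/2}\,\kappa m\tau\,\big(h_j^D|S|\big)^{-1/2}\ge\sigma_0\rho^{-D/2}/\Lambda .$$
Hence $\mathbb P(|\tilde X_S|\le\Theta)\le\Lambda\rho^{-D/2}$. The probability that this happens on at least $M/4$ short stretches of some schedule is at most
$$\sum_{M\ge\kappa^2g/10}m\,\Lambda^M\big(\Lambda\rho^{-D/2}\big)^{M/4},$$
which is negligible. Outside this event, $\tilde{\mathcal E}$ forces $\tilde X_S<-\Theta$ on at least $M/2$ stretches of its schedule.

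*Step 4: concentration.* Concatenate near-minimizers for the $\tilde X_S$, and restore the resampled layer on the half-blocks. By Lemma 1 at $\gamma$, which is independent of $\tilde\xi$, this costs at most $\varepsilon_j$ per half-block.

Let $V$ and $\tilde V$ be the optimal costs from $(\gamma(t_0),t_0)$ to $(\gamma(t_M),t_M)$ under $\xi$ and $\tilde\xi$. Since $\gamma$ attains $V$ up to rounding,
$$V-\tilde V\ge M\Theta/4\ge\sigma_0\rho^{2D}/\Lambda .$$

For fixed endpoints, however, $V$ and $\tilde V$ have the same conditional law. By (5) they are $C\sigma_0\sqrt g$-Lipschitz functions of the noise. Gaussian concentration and a union bound over endpoints give, overwhelmingly,
$$|V-\tilde V|\le CL\,\sigma_0\rho^{3D/2}.$$
The two bounds are incompatible. ∎

*Proof of Proposition 4 for $\nu<3/2$.* Put $j_l=j_0+ld$. Only a bounded number of these levels is needed. By a union bound, Lemmas 6 and 7 hold simultaneously for all endpoints.

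*Windows.* For a block $I$ of level $j_l$, let the *window* $W(I)$ consist of $I$ and $2n$ blocks of that level on each side. The outer $n$ blocks on each side form a *wing*, and the rest is the *body*.

If a wing does not fit inside $(0,1)$, we omit it and let the body and the window end at $0$ or $1$. For a window ending at $1$, excess is measured with a free right endpoint. Inequality (3) remains true. If $I'\subset I$ has level $j_{l+1}$, then $W(I')$ lies in the body of $W(I)$.

Say that a tame lattice path $y$ *qualifies* for $I$ if
$$\operatorname{reg}(y)\le\varepsilon_{j_0}/R\qquad\text{and}\qquad e_{W(I_k)}(y)\le\varepsilon_{j_{k+2}}\quad(0\le k\le l), \tag{9}$$
where $I_k\supset I$ is the block of level $j_k$. Apply Lemma 3(c) to these windows in turn. It shows that a qualifying path has chord speed at most $P$ on all the windows, wings and blocks used below.

*Claim.* For each $I$ of level $j_l$, there is a list of at most $P$ endpoint conditions on $W(I)$ with the following property. Every qualifying path agrees, on the body, with a tame path that satisfies a listed condition and has excess at most $\varepsilon_{j_{l+1}}/R$.

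For $l=-1$, take the window and the body to be $[0,1]$. The claim is then the first condition of (9).

For the inductive step, write $j=j_l$. Consider the paths that qualify for $I$ and belong to one entry of the list for $I_{l-1}$. On each wing of $W(I)$, replace each of them by the cheapest lattice path with the same endpoints. This changes neither the body nor the endpoint values, and it raises no cost.

Lemma 6, applied to the previous window, sorts these paths into at most $K$ classes on each block of each wing. Put $\kappa=1/(2K^2)$. Call two paths *companions* if they share a class on at least $\kappa n$ blocks of every wing.

Suppose that among $k$ paths no two are companions. Pick one block uniformly from each wing, and pick two of the paths independently and uniformly. By Cauchy–Schwarz, they share their classes on all chosen blocks with probability at least $K^{-2}$. This probability is also at most $1/k+\kappa$. Hence $k\le2K^2$.

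List the endpoint conditions of a maximal such family. Every path $y$ under consideration has a companion $z$ in the family. By Lemma 7, $|y-z|\le h_{j+2d}$ at a time $s$ in the left wing and at a time $s'$ in the right wing. For a missing wing, take $s=0$ or $s'=1$.

Choose $\psi$ so that $y+\psi=z$ at these times in the wings. It can be supported on at most six blocks of level $j+2d$ inside the wings, with norm at most $h_{j+2d}$ on each. The path $y-\psi$ has nonnegative excess, so Lemma 3(a) gives
$$e_{W(I)}(y+\psi)\le C\varepsilon_{j+2d}.$$
Now follow $y+\psi$ on $[s,s']$ and $z$ elsewhere. This path agrees with $y$ on the body and satisfies the endpoint condition of $z$. Its excess is at most
$$e_{W(I)}(z)+e_{W(I)}(y+\psi)\le C\varepsilon_{j+2d}\le\varepsilon_{j+d}/R ,$$
because $2-\beta>1$. The list has grown by a factor of at most $2K^2$, and the claim follows.

*Counting exceptions.* Let $I$ have level $j_l$. Apply the claim to $I_{l-1}$, and then Lemma 6 on $I$. This gives $P$ paths such that every $y$ qualifying for $I_{l-1}$ stays within $h_{j_l}$ of one of them throughout $I$.

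The windows of one level split into $4n+1$ non-overlapping families. By (3), the condition in (9) with index $k$ therefore fails on blocks of total length at most
$$(4n+1)\,\tau_{j_k}\operatorname{reg}(y)/\varepsilon_{j_{k+2}}\le R^C\operatorname{reg}(y)/\Delta_{j_k}.$$
If the first condition of (9) fails, then $R^C\operatorname{reg}(y)/\Delta_{j_l}\ge1$ anyway. So $y$ is near the listed paths outside a union of level-$j_l$ blocks of total length at most $R^{C_1}\operatorname{reg}(y)/\Delta_{j_l}$.

Given $j\le j_*$, take the largest $j_l$ with $\Delta_{j_l}\ge R^{C_1}\Delta_j$. The exceptional set then contains at most $\operatorname{reg}(y)/\varepsilon_j$ blocks of level $j$. Since $\beta<1$, we have $h_{j_l}\le R^{C_2}h_j$. On any level-$j$ block, the non-exceptional endpoint pairs are therefore covered by $PR^{2DC_2}$ balls of radius $h_j/20$.

If there is no such $j_l$, then $h_j\ge R^{-C_2}$, and that many balls cover all tame endpoint pairs. The exponents $C_1$ and $C_2$ depend only on $\nu$ and $D$. Taking $R$ to be a small enough power of $N$ finishes the proof. ∎

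## 5 A Learner that Attains the Exponent

The learner does not know the sets $\mathcal C_{j,I}$. It refines its knowledge along optimistic paths, and Proposition 4 limits how often this can happen. Its candidates are the lattice paths from $0$ with $\int|\dot y|^2\le L^3$. Overwhelmingly they include $x^*$, up to rounding.

### 5.1 Surveying a Neighbourhood

A *cell* of level $j$ is a ball of radius $h_j$ in $\|\cdot\|_I$, on a level-$j$ block $I$. The learner *surveys* $m$ such cells, centred on a candidate $y$ and lying on distinct blocks, as follows.

Let $\chi$ be $1$ at the endpoints of these blocks and $0$ at all other level-$j$ grid times, and interpolate linearly. Put
$$\zeta(t)=\frac{h_j}{L}\,\chi(t)\,\min\{1,t/\tau_j\}^{1/2+1/L}.$$
Then $\zeta(0)=0$, and $\|\zeta\|_I\le h_j$ on every level-$j$ block. The learner follows each of the $2D+1$ paths $y$ and $y\pm\zeta\mathbf e_k$ for
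$$n_j=\lceil\delta^{-9}\tau_j/\varepsilon_j^2\rceil$$
episodes.

**Lemma 8.** *The survey yields estimates $\hat U_I$ such that, overwhelmingly, every candidate $z$ in a surveyed level-$j$ cell satisfies*
$$|\hat U_I(z)-U_I(z)|\le\delta\big(\varepsilon_j+e_I(z)\big). \tag{10}$$

*Proof.* Write $y^0=y$ and $y^k=y+\zeta\mathbf e_k$. Let $\hat S_k(J)$ be the sum of the samples taken along $y^k$ at times in $J$, divided by $\lambda n_j$. Bernstein's inequality for compound Poisson sums, with a union bound over a fine grid, gives
$$\sup_{J\subset I}\Big|\hat S_k(J)-\int_Jq(y^k)\Big|\le P\big(\sqrt{\tau_j/n_j}+1/n_j\big)\le\delta^2\varepsilon_j .$$

Define weights $\pi_k=(z_k-y_k)/\zeta$ for $1\le k\le D$, where subscripts on paths denote coordinates. Put $\pi_0=1-\sum_{k\ge1}\pi_k$. Then $\sum_k\pi_k=1$ and $\sum_k\pi_ky^k=z$ at each time.

The weights have supremum and total variation at most $P$. This is immediate except on the first block. There we discard the times $t<N^{-20}$, at negligible cost. For the remaining times,
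$$\zeta(t)\ge c\,(h_j/L)\sqrt{t/\tau_j},\qquad|z(t)-y(t)|\le h_j\sqrt{t/\tau_j}.$$
These bounds control the supremum. Cauchy–Schwarz and $\int_{N^{-20}}^1dt/t=20L$ control the variation.

Estimate $\int_Iq(z)$ by $\sum_k\int_I\pi_k\,d\hat S_k$. Apply Lemma 2(a) at $z$ with $r=2h_j$. The linear terms cancel, because $\sum_k\pi_k(y^k-z)=0$. Integration by parts then bounds the error by $P\delta^2(\varepsilon_j+e_I(z))$.

Finally, estimate $f(z(t),t)$ by $\sum_k\pi_k(t)f(y^k(t),t)$, whose terms were observed. By Taylor's formula the error is at most $Ph_j^2$. The resulting error in $F_I(z)$ is at most $Ph_j^2\le P\delta^3\varepsilon_j$. ∎

On level-$0$ blocks, (10) holds for all candidates with $\hat U_I=0$, because $|U_I|\le P$.

### 5.2 The Algorithm and Its Regret

Each candidate $y$ determines a partition of $[0,1]$. Start with the level-$0$ blocks. Replace a level-$j$ block by its one or two level-$(j+1)$ blocks whenever $y$ lies in a surveyed cell on each of them. Continue as long as possible.

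Let $\hat A(y)$ be the kinetic energy of $y$ plus the estimates $\hat U_I(y)$ over this partition, each taken from the oldest applicable cell. Let $\operatorname{wid}(y)$ be the sum of $\delta\varepsilon_j$ over its blocks. The learner repeats the following steps until the episodes run out.

1. Choose a candidate $y$ that minimizes $\hat A(y)-\operatorname{wid}(y)$.
2. Find the level $j$ that contributes most to $\operatorname{wid}(y)$. Let $m$ be its number of blocks.
3. If $j=j_*$, follow $y$ in all remaining episodes.
4. Otherwise, each of the $m$ blocks contains a level-$(j+1)$ block on which $y$ lies in no surveyed cell. Survey the cells centred at $y$ on these $m$ blocks.

*Proof of parts 2 and 3 of the Theorem.* All paths played have energy at most $\Lambda$. The failure of an overwhelming event therefore contributes $o(1)$ to the expected regret, by Cauchy–Schwarz. We work on the overwhelming events.

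By (3) and (10), $|\hat A-A|\le\operatorname{wid}+\delta\operatorname{reg}$. Comparing the chosen path with $x^*$ gives
$$\operatorname{reg}(y)\le3\operatorname{wid}(y)\le CL\delta\,m\varepsilon_j . \tag{11}$$
Since $m\le1/\tau_j$, step 3 costs at most $N\Delta_{j_*}$ in total.

Now consider a survey, and put $i=j+1$, so that $\varepsilon_j\le4\varepsilon_i$. The function $\zeta$ is supported on at most $3m$ blocks. By Lemma 3(a), (3) and (11), each path played has regret at most $Cm\varepsilon_i$. The regret per new cell is therefore at most
$$Cn_i\varepsilon_i\le\Lambda\tau_i/\varepsilon_i .$$

Call a new cell on $I$ *regular* if $e_I(y)\le\sqrt\delta\,\varepsilon_i$ and the endpoint pair of $y$ is within $h_i/20$ of $\mathcal C_{i,I}$. By (3), (11) and Proposition 4, at least half of the $m$ new cells are regular.

Suppose two regular level-$i$ cells on $I$ were attached to the same point of $\mathcal C_{i,I}$. Lemma 3(b), with $\|\ell\|_I\le h_i/5$, would put their centres less than $h_i$ apart. The later centre would then lie in the earlier cell, contrary to step 4.

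So at most $2\sum_I|\mathcal C_{i,I}|$ cells of level $i$ are ever surveyed. This bound has expectation at most $2\Gamma/\tau_i$. Summing over levels gives
$$\mathcal R_N\le\frac{\Lambda\Gamma}{\varepsilon_{j_*}}+N\Delta_{j_*}+o(1)\le\Lambda\Gamma\big(h_{j_*}^{-(2-\beta)}+Nh_{j_*}^{2-2\beta}\big)\le\Lambda\Gamma\,N^{\frac{2-\beta}{4-3\beta}} .$$
The last exponent equals $\alpha$, and $\eta$ was arbitrary. ∎

## 6 No Learner Does Better

In both lower bounds we reveal $f$ to the learner. Given the data of all $N$ episodes, the posterior of $q$ is Gaussian with the usual regression formulas, although the sample locations were chosen adaptively.

### 6.1 Rough Losses – Unseen Detours

*Proof of part 1 for $\nu<3/2$.* Choose $j$ so that $h_j$ is a small constant multiple of $N^{-1/(2\nu+1)}$. Reveal $Q_j$ as well. Let $H=q-Q_j$, with covariance $K_H$, and define the concave function
$$v(s)=\mathbb E\min_y\Big[A^j(y)+s\int_0^1H(y)\Big].$$

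*Half of $H$ stays hidden.* Condition on the sample times. Overwhelmingly, every interval of length $h_j$ contains at most $C\lambda Nh_j$ of them, counted over all episodes. Use the covariance majorants from the proof of Lemma 1. They show that, wherever the samples are taken, the Gram matrix of $H$ has operator norm at most
$$C\lambda Nh_j^{2\nu+1}\le\sigma^2 .$$
The posterior covariance of $H$ is therefore at least $K_H/2$.

On an enlarged probability space we can thus write $H=H_1+H_2$, where $H_2\sim\mathcal{GP}(0,K_H/2)$ is independent of $(f,Q_j,\text{data},H_1)$. Comparing characteristic functions shows that $H_1\sim\mathcal{GP}(0,K_H/2)$, independently of $(f,Q_j)$.

The field $H_2$ contributes nothing to the expected cost of $y_n$. Hence, by concavity,
$$\mathbb E\operatorname{reg}(y_n)\ge v(2^{-1/2})-v(1)\ge(1-2^{-1/2})\big(v(0)-v(1)\big). \tag{12}$$

*Knowing $H$ is valuable.* Let $\gamma$ minimize $A^j$. It is independent of $H$. Overwhelmingly it satisfies the conclusions of Lemma 3(c) and of the last part of Lemma 2(b), which are properties of $(f,Q_j)$ alone. If they fail, leave $\gamma$ unchanged.

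Otherwise let $h'=h_j/\Lambda_1$, for a power $\Lambda_1$ of $L$ to be chosen. On each level-$j$ block $I$, let $\psi$ equal $h'\mathbf e_1$ on the middle half and fall linearly to zero at the ends. Replace $\gamma$ by $\gamma\pm\psi$, with the sign that makes the integral of $H$ smaller.

This raises $A^j$ by at most $Ch'^2/\tau_j$. The expected integral of $H$ over $I$ becomes $-\tfrac12\mathbb E|Z|$, where
$$Z=\int_I\big[H(\gamma+\psi)-H(\gamma-\psi)\big].$$

Let $T$ be the tube of radius $h'$ about $\gamma+\psi$ over the middle quarter of $I$. Choose $k\ge j$ with $h_k\asymp h'/P$. By the speed bound, the $h_k$-balls about the graph of $\gamma+\psi$ lie in $T$ for a time at least $\tau_j/8$. Those about the graph of $\gamma-\psi$ miss $T$.

Project $\xi_k$ onto $\mathbf 1_T$ and use (4). This shows that $Z$ has standard deviation at least $h'^{\,\nu+1/2}\tau_j^{1/2}/P$. By (2), the expected gain per block is at least
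$$\varepsilon_j\big(\Lambda_1^{-\nu-1/2}/\Lambda-C\Lambda_1^{-2}\big),$$
where $\Lambda$ does not depend on $\Lambda_1$.

Since $\nu+\tfrac12<2$, a large $\Lambda_1$ makes the bracket at least an inverse power of $L$. Summing over blocks gives $v(0)-v(1)\ge\Delta_j/\Lambda$. By (12),
$$\mathcal R_N\ge Nh_j^{4\nu/3}/\Lambda\ge N^\alpha/\Lambda .\qquad∎$$

### 6.2 Smooth Losses – The Cost of Probing

A learner with very small regret stays close to $x^*$. It then cannot measure the slope of the loss across $x^*$, which it needs in order to stay close.

*Proof of part 1 for $\nu\ge3/2$.* Suppose a learner has expected regret at most $\sqrt N/\Lambda_0$, where $\Lambda_0$ is a large power of $L$. No $\Lambda$ below depends on $\Lambda_0$. Put $h=N^{-1/4}$, and fix an episode $n$ with $\mathbb E\operatorname{reg}(y_n)\le h^2/\Lambda_0$.

Apply Markov's inequality to the regrets, and to the diameters in Lemma 5 for all blocks and all dyadic $\varepsilon$. With probability at least $2/3$, the following all hold:

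- The total regret is at most $10\sqrt N/\Lambda_0$, and $\operatorname{reg}(y_n)\le h^2$.
- Every path from $0$ satisfies $\min\{1,\sup|y-x^*|^2\}\le\Lambda(\operatorname{reg}(y)+1/N)$.
- No episode has more than $L^2$ samples, and the overwhelming events of Section 3 occur.

Let $\psi(t)=ht\,\mathbf e_1$ and $Z=A(y_n+\psi)-A(y_n-\psi)$. On the event above, Lemma 3(a) gives
$$|Z|\le\operatorname{reg}(y_n+\psi)+\operatorname{reg}(y_n-\psi)\le\Lambda h^2 . \tag{13}$$

Given $f$ and all the data, $Z$ is Gaussian. Let $s_i$ be the sample locations, and let $\mathcal H$ be the reproducing kernel Hilbert space of $q$. The posterior variance of $Z$ is
$$\sup_{G\in\mathcal H}\ \frac{\big(\int_0^1[G(y_n+\psi)-G(y_n-\psi)]\big)^2}{\|G\|_{\mathcal H}^2+\sigma^{-2}\sum_iG(s_i)^2}. \tag{14}$$
We bound it below with a function $G$ that vanishes along $x^*$ and has unit slope across it.

*Construction of $G$.* Fix a non-integer $a\in(\nu+\tfrac12,\nu+1)$, and note that $a>2$. The $C^{a-1}$ norm of $q$ is at most $P$. The optimal path satisfies the Euler–Lagrange equation
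$$\tfrac{d}{dt}(\dot x^*-f)=\nabla q-(\nabla f)^\top(\dot x^*-f).$$
Bootstrapping in this equation gives $\|x^*\|_{C^a}\le P$.

Extend $x^*$ to $\mathbb R$, and take its Littlewood–Paley decomposition $x^*=\sum_{i\ge0}u^i$, with partial sums $x^i$. Then $|\partial_t^lu^i|\le P2^{i(l-a)}$ for each fixed $l$. Let $\chi$ be a smooth bump equal to $1$ on the unit ball. Choose a power $P_1$ of $L$ with $|x^*-x^i|\le P_12^{-i-1}$ for all $i$. Define
$$G(x,t)=x_1-\sum_{i\ge0}u^i_1(t)\,\chi\big(2^i(x-x^i(t))/P_1\big),$$
multiplied by a smooth cutoff that equals $1$ for $|x|\le P$ and $t\in[0,1]$.

The $i$th term has derivatives of order $l$ bounded by $P2^{i(l-a)}$, and support of volume at most $P2^{-iD}$. Its norm in $H^{\nu+(D+1)/2}$ is therefore at most $P2^{-i(a-\nu-1/2)}$. Hence $\|G\|_{\mathcal H}\le P$. Since $a>2$, also $\|G\|_{C^2}\le P$. Along $x^*$ we have $G=0$ and $\nabla G=\mathbf e_1$.

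*The contradiction.* The path $y_n$ is within $\Lambda h$ of $x^*$, so the numerator of (14) is at least $h^2/4$. Moreover $|G(x,t)|\le P\min\{1,|x-x^*(t)|\}$, so the denominator is at most $\Lambda\sqrt N/\Lambda_0$. The posterior standard deviation of $Z$ is thus at least $h^2\sqrt{\Lambda_0}/\Lambda$.

With probability at least $2/3$, this bound and (13) hold together. But a Gaussian with such a standard deviation satisfies (13) with probability at most $\Lambda/\sqrt{\Lambda_0}$. For large $\Lambda_0$ this is a contradiction. ∎

## 7 Conclusion

For episodic, fully actuated Gaussian systems, the regret exponent of the Bayes-optimal learner can be found without solving its Bellman equation. It depends only on the smoothness of the loss. From smoothness $3/2$ upward, learning a whole trajectory has square-root regret, up to logarithms. Below $3/2$, ever finer detours become worthwhile and the exponent rises. In both regimes the dimension drops out of the exponent, because a typical draw from the prior offers few serious alternatives at each scale.

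Several questions remain open. For $\nu<3/2$ the bounds match up to a factor $N^{o(1)}$, and the proof does not show that this factor is polylogarithmic. The learner relies on an exhaustive optimistic search, and the analysis does not say whether posterior sampling attains the same exponent. Underactuated systems and learning without resets need new ideas, since the proofs rely on steering freely between nearby paths and on revisiting the same region of space-time.
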